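# Limits of Uniform Substitution for Differential Refinement Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a lower bound on uniform substitution calculi for differential refinement logic dRL with program constants. No recursively enumerable set of valid axioms and locally sound rules is complete relative to differential dynamic logic dL. The same holds for every $\Sigma^2_1$ set of such axioms and rules, even if all valid dRL formulas without program constants are also given for free. The unprovable formula has one program constant and contains no loops or differential equations. The cause is not a gap in complexity, since validity in dRL reduces computably to validity in dL. The bound is sharp in three respects: relative completeness becomes possible with a $\Pi^2_1$ set of axioms, with one computable rule that is sound but not locally sound, or without program constants.

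## 1 Introduction

A proof about a hybrid system is only as trustworthy as the prover that checks it. Uniform substitution [12,13] keeps that prover small. Its axioms are individual formulas, its remaining rules are individual inferences, and one substitution mechanism instantiates them all. A rule may be instantiated in this way provided that it is *locally sound*, meaning that it preserves validity in each interpretation separately. Prebet and Platzer [14] gave a sound calculus of this kind for differential refinement logic dRL [10], which adds refinement formulas $\alpha\le\beta$ to differential dynamic logic dL.

Completeness of such calculi is measured relative to an oracle, and the natural oracle for dRL is dL. For concrete programs, dL can express a refinement by storing final states in fresh variables. The logic of [14], however, also has *program constants*, which stand for arbitrary programs. They allow a refinement law to be proved once and then instantiated wherever it is needed. A program constant may read and write all of the infinitely many variables, so no variable is fresh for it. Can further axioms make all valid laws provable?

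This paper shows that they cannot (Theorem 1). For every recursively enumerable set of valid axioms and locally sound rules, some valid formula with one program constant remains unprovable, even with all valid dL formulas as additional axioms. This covers schemata with decidable side conditions, as long as their instances are locally sound. The theorem extends to all $\Sigma^2_1$ sets, and so to every set definable in second-order arithmetic. It does not extend to $\Pi^2_1$, which contains the set of all valid formulas.

The main challenge is that the oracle is strong enough to decide validity in dRL (Theorem 2). Comparing the complexities of the two logics therefore gives nothing. The proof instead builds nonstandard models, called *frames*, in which modalities behave as usual and only refinement is reinterpreted. For each of a family of constraint problems over the reals, it constructs a formula and a frame. Every standard model of the formula contains a solution of the problem. If the problem is solvable, the frame satisfies the formula and dRL cannot distinguish it from a standard model. Yet the frame is defined without any knowledge of a solution. A complete calculus would thus give a way to test solvability, namely by checking its axioms and rules in the frame. This test is too simple to be correct.

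## 2 Related Work

The uniform substitution calculus for dL comes with a relative completeness theorem [12]. For dRL, [14] proves soundness and a decidability result for a fragment of concrete programs. Later work adds ghost axioms for differential equations and a congruence rule for program equivalence [15]. These additions are locally sound, so the lower bound applies to the extended calculus. A refinement calculus for differential-algebraic programs is complete for certifying index reductions [7]. It has a trace semantics and no program constants, and is not affected.

The closest lower bound is due to Goldblatt and Jackson [4], who show that propositional dynamic logic with a local program equivalence formula is $\Pi^1_1$-hard. This excludes an effective axiomatization without an oracle, but says nothing once a dL oracle is present. Their use of programs that return to their starting state is a precedent for the formula in Section 5.2.

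Frames and their realizations are analogues of atom structures and their complete representations in algebraic logic. Representable relation algebras are not finitely axiomatizable [11], and the completely representable ones do not form an elementary class [8]. The idea of storing a solution on the edges between "row" and "column" nodes of a generic representation comes from the tiling construction of Hirsch and Hodkinson [9]. Those results use intersection, complement and converse of relations, which dRL lacks, and they do not involve an oracle.

Encoding a constraint problem redundantly, so that compatible partial assignments extend to solutions, follows Gottlob [6] and Abramsky, Gottlob and Kolaitis [1]. Reproducing all observations without knowing the witness is the simulation idea of zero-knowledge proofs [5]. Rules with fresh symbols, which are typically not locally sound, go back to Gabbay [3]. Blackburn and ten Cate [2] show that rules with side conditions are needed in finite calculi for basic hybrid logic that are to be complete for all pure extensions.

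## 3 Differential Refinement Logic dRL

### 3.1 Syntax and Semantics

This section recalls the logic of [14]. The set $\mathcal V$ of variables is countably infinite and contains a differential symbol $x'$ for each $x\in\mathcal V$. Terms $\theta,\eta$ are built from variables, rational constants, function symbols, sums, products and differentials. Formulas and hybrid programs are given by

$$\phi,\psi ::= \theta\le\eta \mid p(\theta_1,\dots,\theta_n)\mid\neg\phi\mid\phi\wedge\psi\mid\forall x\,\phi\mid[\alpha]\phi\mid\alpha\le\beta$$

$$\alpha,\beta ::= a\mid{?\psi}\mid x:=\theta\mid x:=*\mid x'=\theta\,\&\,\psi\mid\alpha\cup\beta\mid\alpha;\beta\mid\alpha^*$$

Tests may mention any variable in $\mathcal V$. The dL formulas are those without refinements.

The set of states is $\mathcal S=\mathbb R^{\mathcal V}$, and $\nu_x^r$ is the state $\nu$ with $x$ set to $r$. An interpretation assigns smooth functions to function symbols, relations on $\mathbb R$ to predicate symbols, and *arbitrary* binary relations on $\mathcal S$ to program constants $a$. Programs denote their usual transition relations. The refinement $\alpha\le\beta$ holds in $\nu$ if every $\alpha$-successor of $\nu$ is a $\beta$-successor of $\nu$. A formula is *valid in* $I$ if it holds in all states, and *valid* if it is valid in every $I$.

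The syntactic sets of free, bound and must-bound variables are those of [14]. In particular, $\mathrm{FV}(a)=\mathrm{BV}(a)=\mathcal V$, $\mathrm{MBV}(a)=\emptyset$, and

$$\mathrm{FV}(\alpha\le\beta)=\mathrm{FV}(\alpha)\cup\mathrm{FV}(\beta)\cup\big((\mathrm{BV}(\alpha)\cup\mathrm{BV}(\beta))\setminus(\mathrm{MBV}(\alpha)\cap\mathrm{MBV}(\beta))\big).$$

The result of applying a uniform substitution $\sigma$ with taboo $U$ is written $\sigma^U\phi$ [14, Fig. 1]. It is defined only if the replacements of function and predicate symbols have no free variable in the current taboo, which grows under binders. For programs, $\sigma^U_V\alpha$ also records the output taboo $V$.

### 3.2 Calculi Relative to an Oracle

An *inference* consists of finitely many premises and a conclusion. It is *locally sound* if its conclusion is valid in each interpretation in which its premises are valid. Valid axioms are the locally sound inferences without premises. The lower bound allows an oracle that supplies considerably more than the valid dL formulas.

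**Definition 1 (Oracle).** A program *executes* a program constant if the constant occurs in it outside all tests and evolution domains. A formula is *plain* if neither side of any refinement in it executes a program constant. The oracle $\mathcal O$ is the set of all locally sound inferences made of plain formulas.

All dL formulas are plain, and so are all dRL formulas without program constants.

**Definition 2 (Derivability).** Let $\mathcal A$ be a set of inferences. The *derived inferences* form the least set that contains $\mathcal A\cup\mathcal O$ and is closed under:

1. composition of inferences;
2. applying $\sigma^{\mathcal V}$ to all formulas of an inference, when defined;
3. applying $\sigma^{\emptyset}$ to an inference without premises, when defined.

We write $\mathcal A\vdash\phi$ if $\phi$ is the conclusion of a derived inference without premises.

Items 2 and 3 are the two substitution principles of [14]. Schemata are covered by listing their instances in $\mathcal A$. Examples are all renamed copies of an axiom, or all its instances with an arbitrary formula in place of $p(\bar x)$.

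*Definable* will mean first-order definable without parameters in $\mathcal R=(\mathbb R,+,\cdot,\le,\mathbb Z)$. Finite and countable sequences of reals have definable codes in $\mathcal R$. A set $A\subseteq\mathbb N$ is $\Sigma^2_1$ if, for some first-order formula $\chi$,

$$A=\{e: (\mathcal R,Y)\models\chi(e)\text{ for some }Y\subseteq\mathbb R\}.$$

The Gödel number of $\chi$ is an *index* of $A$. Complements of $\Sigma^2_1$ sets are $\Pi^2_1$. Inferences are identified with their Gödel numbers. Every recursively enumerable set is definable and hence $\Sigma^2_1$.

## 4 Frame Semantics

### 4.1 Frames

In a frame, program constants emit words. Modalities use a word only to update a hidden *sort*. Refinements compare the emitted words by testing them against a family of languages.

**Definition 3 (Frames).** A *frame* $\mathcal F$ consists of:

- a nonempty set $S$ of sorts with $|S|\le|\mathbb R|$;
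- an alphabet $\Lambda$ and a map $S\times\Lambda\to S$, written $s\cdot\ell$ and extended to words;
- for each $s\in S$, a family $\mathcal L_s$ of subsets of $\Lambda^*$, at least one of which contains the empty word $\varepsilon$.

A *run* is a tuple $(s,\nu,u,\omega)\in S\times\mathcal S\times\Lambda^*\times\mathcal S$. It *leads from* $(s,\nu)$ *to* $(s\cdot u,\omega)$.

**Definition 4 (Frame semantics).** An $\mathcal F$-interpretation treats function and predicate symbols as usual and assigns a set of runs to each program constant. Formulas are evaluated at pairs $(s,\nu)$, and programs denote sets of runs.

1. First-order constructs, tests, assignments and differential equations follow their usual clauses with $s$ held fixed. Their runs have the word $\varepsilon$.
2. Choice is union. Sequential composition joins consecutive runs and concatenates their words. Repetition is the union of all finite powers.
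3. $[\alpha]\phi$ holds at $(s,\nu)$ if $\phi$ holds wherever a run of $\alpha$ from $(s,\nu)$ leads.
4. $\alpha\le\beta$ holds at $(s,\nu)$ if the following holds for all $\omega\in\mathcal S$ and $L\in\mathcal L_s$: if $\alpha$ has a run $(s,\nu,u,\omega)$ with $u\in L$, then $\beta$ has a run $(s,\nu,\tilde u,\omega)$ with $\tilde u\in L$.

Validity and *local soundness in* $\mathcal F$ are defined as before, using $\mathcal F$-interpretations and all pairs $(s,\nu)$.

**Example 1 (Rotating a cycle).** The formula

$$(?\mathit{true}\le a;b)\to\langle a\rangle(?\mathit{true}\le b;a)$$

is valid, because a cycle can be entered at either of its two states. Take one sort and two letters $\mathsf l,\mathsf r$, and let the languages be the classes of the congruence generated by $\mathsf{lr}\equiv\varepsilon$. Let $a$ emit $\mathsf l$ and $b$ emit $\mathsf r$, without changing the state. The formula then fails, since $\mathsf{rl}\not\equiv\varepsilon$. The axioms of [14] hold in this frame (Appendix A). By Lemma 3 below, they do not derive the formula, even with the oracle.

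This particular gap can be closed by one more axiom. The rest of the paper shows that some gap always remains.

### 4.2 Soundness of Uniform Substitution in Frames

For a set $W$, a *$W$-interpretation* is an ordinary interpretation over the enlarged state space $W\times\mathcal S$. Program constants denote arbitrary relations on $W\times\mathcal S$. Quantifiers and all other atomic programs leave the $W$-component fixed. Refinement is inclusion of successor sets.

**Lemma 1 (Hidden components).** *If $0<|W|\le|\mathbb R|$, then every locally sound inference is locally sound for $W$-interpretations.*

The hidden component can be stored in a variable that the inference does not mention. On plain formulas, the sort of a frame is just such a hidden component, which gives the next lemma.

**Lemma 2 (Soundness of the oracle).** *Every inference in $\mathcal O$ is locally sound in every frame.*

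**Lemma 3 (Soundness of derivations).** *If all inferences in $\mathcal A$ are locally sound in $\mathcal F$ and $\mathcal A\vdash\phi$, then $\phi$ is valid in all $\mathcal F$-interpretations.*

The proof uses adjoint interpretations as in [13,14]. The additional observation is that only program constants change the sort, and executing one makes every variable taboo.

### 4.3 Realizations

In a graph with edges labelled by $\Lambda$, let $L(m,n)$ be the set of words that label a path from $m$ to $n$.

**Definition 5 (Realization).** A *realization* of $\mathcal F$ is a $\Lambda$-labelled graph on a set $W$ with $|W|\le|\mathbb R|$, together with a surjection $\mathrm{sort}:W\to S$, such that for all $m\in W$:

1. for every letter $\ell$, the node $m$ has an $\ell$-successor, and all its $\ell$-successors have sort $\mathrm{sort}(m)\cdot\ell$;
2. $\{L(m,n):n\in W\}=\mathcal L_{\mathrm{sort}(m)}$.

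Given a realization, an $\mathcal F$-interpretation $I$ induces a $W$-interpretation $\hat I$. In it, $a$ leads from $(m,\nu)$ to $(n,\omega)$ iff $(\mathrm{sort}(m),\nu,u,\omega)\in I(a)$ for some $u\in L(m,n)$.

**Lemma 4 (Realized frames).** *A formula holds at $(m,\nu)$ in $\hat I$ iff it holds at $(\mathrm{sort}(m),\nu)$ in $I$. Consequently, if $\mathcal F$ has a realization, then every locally sound inference is locally sound in $\mathcal F$.*

The proofs for this section are in Appendix A.

## 5 Hiding Solutions in Refinements

Let $D$ be the set of all $e$ that belong to the $\Sigma^2_1$ set with index $e$. The set $D$ is itself $\Sigma^2_1$, because one set of reals can code both a witness $Y$ and the satisfaction relation of $(\mathcal R,Y)$. This section associates a constraint network, a formula and a frame with each $e\in\mathbb N$. The proofs are in Appendix B.

### 5.1 Robust Networks

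**Definition 6 (Networks).** A *network* is a relation $R\subseteq\mathbb R^4$ such that $R(v,c,w,d)$ iff $R(w,d,v,c)$, and $R(v,c,v,d)$ iff $c=d$. The pairs $(v,c)$ and $(w,d)$ are *compatible* if $R(v,c,w,d)$. A *solution* is a function $X:\mathbb R\to\mathbb R$ whose graph consists of pairwise compatible pairs. The network is *robust* if every finite set of pairwise compatible pairs is contained in a solution.

**Lemma 5 (Robust networks).** *There are networks $R_e$, definable uniformly in $e$, such that $R_e$ is robust if $e\in D$ and has no solution if $e\notin D$.*

Each value of a witness for $e\in D$ is represented as the limit of a sequence. Finitely many entries of such sequences can then be prescribed freely.

### 5.2 A Formula That Forces a Solution

The alphabet $\Lambda\subseteq\mathbb R^4$ consists of the letters

$$\mathsf E(w)=(1,0,w,0),\qquad \mathsf H(w)=(2,0,w,0),\qquad \mathsf C(c,w,d)=(3,c,w,d).$$

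The formula uses one program constant $a$, one unary predicate symbol $\mathit{int}$, *argument variables* $\bar x=(x_1,\dots,x_4)$ and *parameter variables* $\bar z=(v,w,c_1,d_1,c_2,d_2)$. Inside a formula, a letter $\ell$ whose entries are numbers or parameter variables abbreviates the *call* $\bar x:=\ell;\,a;\,\bar x:=0$. A choice among $\mathsf C$-calls is written

$$\mathsf C_\psi(w)\;\equiv\; x_1:=3;\ x_2:=*;\ x_3:=w;\ x_4:=*;\ ?\psi;\ a;\ \bar x:=0 .$$

Let $\rho_e$ be the formula defining $R_e$, with $\mathit{int}$ in place of $\mathbb Z$ and with its bound variables renamed apart. The core consists of six conditions:

$$
\begin{aligned}
&(1)\quad ?\mathit{true}\le \mathsf H(0);\mathsf H(0)\\
&(2)\quad \big(\mathsf H(0)\le\mathsf E(v);\mathsf H(0)\big)\wedge\big(\mathsf H(0)\le\mathsf H(w);\mathsf E(0)\big)\\
&(3)\quad [\mathsf H(0)]\big(\mathsf H(0);\mathsf E(v)\le\mathsf C_{\mathit{true}}(v)\big)\wedge[\mathsf H(w)]\big(\mathsf E(0);\mathsf H(0)\le\mathsf C_{\mathit{true}}(0)\big)\\
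&(4)\quad [\mathsf E(v)]\big(\mathsf H(0);\mathsf H(0);\mathsf H(w)\le\mathsf C_{\rho_e(v,x_2,w,x_4)}(w)\big)\\
&(5)\quad [\mathsf E(v)]\big((?\mathit{true}\le\mathsf C(c_1,w,d_1);\mathsf E(0);\mathsf C(d_2,v,c_2))\to c_1=c_2\big)\\
&(6)\quad [\mathsf H(w)]\big((?\mathit{true}\le\mathsf C(d_2,0,c_2);\mathsf E(v);\mathsf C(c_1,w,d_1))\to d_1=d_2\big)
\end{aligned}
$$

Conditions (1) and (2) create a row state for every $v$ and a column state for every $w$. Condition (3) gives each row and each column a value. Condition (4) puts a compatible pair of values between each row and each column. Conditions (5) and (6) make that pair agree with the values of its row and column.

For this to work, calls must neither read nor write the parameters. This is enforced by

$$K\;\equiv\;\forall\bar x\,\forall\bar z\bigwedge_{z\in\bar z}\Big((z>0\to[a]\,z>0)\wedge\bigwedge_\gamma\,(a;\gamma\le\gamma;a)\Big),$$

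where $\gamma$ ranges over $z:=z+1$, $z:=z-1$, $z:=-2z$ and $z:=*$. The complete formula is

$$
\begin{aligned}
\Theta_e\;\equiv\;{}&\forall y\,(\mathit{int}(y)\leftrightarrow\mathit{int}(y+1))\wedge\forall y\,\big(0\le y<1\to(\mathit{int}(y)\leftrightarrow y=0)\big)\\
&\wedge\ \bar x=0\wedge\bar z=0\wedge K\wedge[\bar x:=*;a;\bar x:=0]K\\
&\wedge\ \forall\bar z\,\big((1)\wedge\dots\wedge(6)\big).
\end{aligned}
$$

**Lemma 6 (Extracting a solution).** *If $R_e$ has no solution, then $\neg\Theta_e$ is valid.*

### 5.3 A Frame That Hides the Solutions

Suppose for the moment that $R_e$ is robust. Take a set of *points* of three kinds, $+$, $-$ and $0$. A *triple* is a set with one point of each kind. Attach a solution $X_T$ to every triple $T$.

The associated graph has the nodes $(\delta,v,p,q)$, where $\delta\in\{+,-\}$, $v\in\mathbb R$, $p$ has kind $\delta$ and $q$ has kind $0$. Such a node has sort $(\delta,v)$. For all points $\tilde p,\tilde q$ of the appropriate kinds, the edges are

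$$
\begin{aligned}
(\delta,v,p,q)&\xrightarrow{\ \mathsf E(w)\ }(\delta,w,p,\tilde q),\\
(\delta,v,p,q)&\xrightarrow{\ \mathsf H(w)\ }(-\delta,w,\tilde p,q),\\
(\delta,v,p,q)&\xrightarrow{\mathsf C(c,w,d)}(-\delta,w,\tilde p,\tilde q)\quad\text{if }X_{\{p,\tilde p,q\}}(v)=c\text{ and }X_{\{p,\tilde p,\tilde q\}}(w)=d.
\end{aligned}
$$

An $\mathsf E$-step keeps $p$, an $\mathsf H$-step keeps $q$, and a $\mathsf C$-step, the only one that reads solutions, need keep neither. If the solutions are attached generically, the language $L(m,n)$ therefore depends on at most two values of solutions. The next definition describes these languages directly. It mentions no solutions and makes sense for every $e$.

**Definition 7 (The frame $\mathcal F_e$).** The sorts are $S=\{+,-\}\times\mathbb R$. The letter $\mathsf E(w)$ takes $(\delta,v)$ to $(\delta,w)$, while $\mathsf H(w)$ and $\mathsf C(c,w,d)$ take it to $(-\delta,w)$.

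A *type* $\tau$ from $s=(\delta,v)$ to $t=(\tilde\delta,w)$ consists of a set $\mathit{Eq}\subseteq\{\mathsf p,\mathsf q\}$ and, if $\tilde\delta\ne\delta$, two reals $c,d$. If $\tilde\delta\neq\delta$, we require that $\mathsf p\notin\mathit{Eq}$, and that $R_e(v,c,w,d)$ holds in case $\mathsf q\in\mathit{Eq}$.

Let $u=\ell_1\dots\ell_k$ be a word with $s\cdot u=t$, and put $(\delta_i,v_i)=s\cdot\ell_1\dots\ell_i$. On the symbols $\mathsf p_i,\mathsf q_i$ for $0\le i\le k$, let $\approx$ be the least equivalence such that:

- $\mathsf p_{i-1}\approx\mathsf p_i$ if $\ell_i$ is an $\mathsf E$-letter, and $\mathsf q_{i-1}\approx\mathsf q_i$ if $\ell_i$ is an $\mathsf H$-letter;
- $\mathsf p_0\approx\mathsf p_k$ if $\mathsf p\in\mathit{Eq}$, and $\mathsf q_0\approx\mathsf q_k$ if $\mathsf q\in\mathit{Eq}$.

A class is *anchored* if it contains a symbol with subscript $0$ or $k$. Each letter $\ell_i=\mathsf C(\tilde c,v_i,\tilde d)$ makes two *demands*:

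- the pair $(v_{i-1},\tilde c)$ at $\{[\mathsf p_{i-1}],[\mathsf p_i],[\mathsf q_{i-1}]\}$, *owned* by position $i-1$;
- the pair $(v_i,\tilde d)$ at $\{[\mathsf p_{i-1}],[\mathsf p_i],[\mathsf q_i]\}$, owned by position $i$.

The language $L_e(\tau)$ consists of the words $u$ with $s\cdot u=t$ that satisfy:

- **(a)** $\mathsf p_0\approx\mathsf p_k$ only if $\mathsf p\in\mathit{Eq}$, and $\mathsf q_0\approx\mathsf q_k$ only if $\mathsf q\in\mathit{Eq}$;
- **(b)** demands at the same three classes are compatible in $R_e$;
- **(c)** a demand at three anchored classes equals $(v,c)$ if it is owned by $0$, and equals $(w,d)$ if it is owned by $k$.

Finally, $\mathcal L_s=\{L_e(\tau):\tau\text{ is a type from }s\}$.

All symbols $\mathsf p_i$ in one class have the same sign $\delta_i$. Hence a demand at three anchored classes occurs only if $\tilde\delta\ne\delta$, so (c) makes sense. The type from $s$ to $s$ with $\mathit{Eq}=\{\mathsf p,\mathsf q\}$ has $\varepsilon$ in its language, so $\mathcal F_e$ is a frame.

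Let $I_e$ interpret $\mathit{int}$ by $\mathbb Z$, and $a$ by the runs $(s,\nu,\ell,\nu)$ with $\ell=\nu(\bar x)\in\Lambda$. Let $o$ be the pair of the sort $(+,0)$ and the all-zero state.

**Lemma 7 (Hiding).** *If $R_e$ is robust, then $\mathcal F_e$ has a realization, and $\Theta_e$ holds at $o$ in $I_e$.*

## 6 Relative Incompleteness of dRL

For a set $\mathcal A$ of inferences, let $N_{\mathcal A}$ be the set of all $e$ such that some inference in $\mathcal A$ is not locally sound in $\mathcal F_e$, or $\Theta_e$ fails at $o$ in $I_e$.

**Lemma 8 (Complexity of failure).** *If $\mathcal A$ is $\Sigma^2_1$, then so is $N_{\mathcal A}$, and an index of $N_{\mathcal A}$ is computable from an index of $\mathcal A$.*

The frames $\mathcal F_e$ are uniformly definable, so a failure is witnessed by one set of reals that codes an interpretation and its semantics (Appendix C).

**Theorem 1 (Relative incompleteness).** *Let $\mathcal A$ be a $\Sigma^2_1$ set of locally sound dRL inferences. Then there is a valid dRL formula $\phi$ with $\mathcal A\nvdash\phi$. It is computable from an index of $\mathcal A$ and contains no loops, differential equations or differentials. Its only uninterpreted symbols are one program constant and one unary predicate symbol.*

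*Proof.* If $e\in D$, then $R_e$ is robust by Lemma 5. By Lemma 7, $\Theta_e$ holds at $o$ in $I_e$ and $\mathcal F_e$ has a realization. By Lemma 4, all inferences in $\mathcal A$ are then locally sound in $\mathcal F_e$. Hence $D\cap N_{\mathcal A}=\emptyset$.

Now let $e$ be the index of $N_{\mathcal A}$ from Lemma 8. By the definition of $D$, we have $e\in D$ iff $e\in N_{\mathcal A}$. The two sets are disjoint, so $e$ belongs to neither.

Since $e\notin D$, the formula $\neg\Theta_e$ is valid by Lemmas 5 and 6. Since $e\notin N_{\mathcal A}$, all inferences in $\mathcal A$ are locally sound in $\mathcal F_e$, while $\neg\Theta_e$ is not valid in $I_e$. Lemma 3 gives $\mathcal A\nvdash\neg\Theta_e$. ∎

In particular, no recursively enumerable extension of the calculus of [14] by valid axioms and locally sound rules is complete relative to dL. The following upper bounds use standard codings, including the usual expression of refinement by fresh variables. They are proved in Appendix C.

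**Theorem 2 (Matching upper bounds).** *The set of valid dRL formulas is $\Pi^2_1$. There is a computable translation of dRL formulas $\phi$ into dL formulas $\phi^\flat$ without program constants such that $\phi$ is valid iff $\phi^\flat$ is valid. If $\phi$ has no program constants, then $\phi\leftrightarrow\phi^\flat$ is valid.*

Thus Theorem 1 is sharp in three respects.

1. $\Sigma^2_1$ cannot be replaced by $\Pi^2_1$, since all valid formulas could then be taken as axioms.
2. Local soundness cannot be weakened to soundness. The rule "from $\phi^\flat$ infer $\phi$" preserves validity and gives completeness relative to dL.
3. The program constant cannot be removed from the unprovable formula. For formulas without program constants, the decidable set of axioms $\phi\leftrightarrow\phi^\flat$ gives completeness relative to dL.

## 7 Conclusion

This paper showed that the valid refinement laws about arbitrary hybrid programs cannot all be obtained by uniform substitution from an effective list of valid axioms and locally sound rules, even with full knowledge of dL and of concrete refinements. An effective prover that is complete relative to dL for such laws needs, besides uniform substitution, a rule that is not locally sound.

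The translation rule from Theorem 2 is one such rule, but it discards the structure of the programs. It remains open whether a simpler one suffices. A candidate is a rule in the style of [3] that infers $\alpha\le\beta$ from $[\beta]P\to[\alpha]P$ for a fresh state predicate $P$.

## A Proofs for Section 4

The *footprint* of an expression is the finite set of variables that occur in it, together with the differential symbols that its differential equations write or its differentials read.

**Proof (Lemma 1).** Choose a variable $h$ outside the footprints of the formulas of the inference, and a bijection $b:W\times\mathbb R\to\mathbb R$. The map $(m,\nu)\mapsto\nu_h^{b(m,\nu(h))}$ is a bijection from $W\times\mathcal S$ to $\mathcal S$. It preserves the values of the footprint variables and commutes with updating them.

Transport the program constants of a given $W$-interpretation along this bijection. By structural induction, it then transports the semantics of every subexpression of the inference. In particular, a bijection preserves inclusion of successor sets. So each premise and the conclusion is valid in the $W$-interpretation iff it is valid in the resulting ordinary interpretation. ∎

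**Proof (Lemma 2).** Given an $\mathcal F$-interpretation $I$, define an $S$-interpretation $\bar I$ by replacing each run $(s,\nu,u,\omega)$ of a program constant with the transition from $(s,\nu)$ to $(s\cdot u,\omega)$. We show by induction on the subexpressions of a plain formula that formulas have the same truth values in $I$ and $\bar I$, and that the runs of a program in $I$ yield exactly its transitions in $\bar I$.

Only the clause for $\alpha\le\beta$ differs between the two semantics. Here neither side executes a program constant, so all runs have the word $\varepsilon$ and keep the sort. Some $L\in\mathcal L_s$ contains $\varepsilon$. Both clauses therefore say that every final state of $\alpha$ is a final state of $\beta$. The claim follows from Lemma 1 with $W=S$. ∎

**Proof (Lemma 3).** *Static semantics.* If $\alpha$ executes a program constant, then $\mathrm{BV}(\alpha)=\mathcal V$. Otherwise $\mathrm{BV}(\alpha)$ is finite and all runs of $\alpha$ have the word $\varepsilon$. In both cases, runs change only variables in $\mathrm{BV}(\alpha)$. The sets $\mathrm{MBV}(\alpha)$ are finite, so an expression containing a program constant has cofinitely many free variables.

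*Coincidence.* Let $\nu$ and $\tilde\nu$ agree on a set $Y$ that contains the free variables of the expression in question. We claim:

- a formula holds at $(s,\nu)$ iff it holds at $(s,\tilde\nu)$;
- for each run $(s,\nu,u,\omega)$ of $\alpha$, there is a run $(s,\tilde\nu,u,\tilde\omega)$ of $\alpha$ with $\omega=\tilde\omega$ on $Y\cup\mathrm{MBV}(\alpha)$.

The proof is by simultaneous induction. For a program constant, $Y=\mathcal V$ and there is nothing to show. The other cases except refinement are those of [12], with the sort and the word carried along unchanged.

For $\alpha\le\beta$, the set $Y^+=Y\cup(\mathrm{MBV}(\alpha)\cap\mathrm{MBV}(\beta))$ contains $\mathrm{BV}(\alpha)\cup\mathrm{BV}(\beta)$. For a state $\omega$ that agrees with $\nu$ outside $Y^+$, let $\tilde\omega$ agree with $\omega$ on $Y^+$ and with $\tilde\nu$ elsewhere. By the induction hypothesis, applied in both directions, $(s,\nu,u,\omega)$ is a run of $\alpha$ iff $(s,\tilde\nu,u,\tilde\omega)$ is, and likewise for $\beta$. This accounts for all their runs from $(s,\nu)$ and $(s,\tilde\nu)$. So the refinement has the same truth value at both.

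*Substitution.* Taboos that arise from $\emptyset$ or $\mathcal V$ are finite or equal to $\mathcal V$. Fix $I$ and a pair $(t,\omega)$. Call $(s,\nu)$ a *$U$-variation* if $\nu=\omega$ outside $U$ and, in case $U$ is finite, $s=t$. The output taboo of $\sigma^U_V\alpha$ is $V=U\cup\mathrm{BV}(\sigma^U_V\alpha)$, by induction on $\alpha$. Hence the runs of $\sigma^U_V\alpha$ lead from $U$-variations to $V$-variations.

Write $I^d$ for $I$ with the argument placeholder $\bullet$ interpreted as $d$; higher arities are treated in the same way. Define the adjoint interpretation $J$ as follows:

- $J(f)(d)$ is the value of $\sigma f(\bullet)$ at $\omega$ in $I^d$;
- $d\in J(p)$ iff $\sigma p(\bullet)$ holds at $(t,\omega)$ in $I^d$;
- $J(a)$ is the set of runs of $\sigma a$ in $I$.

We claim that at every $U$-variation $(s,\nu)$, whenever the substitutions are defined, $\sigma^U\phi$ holds in $I$ iff $\phi$ holds in $J$, and $\sigma^U_V\alpha$ has the same runs in $I$ as $\alpha$ has in $J$. The corresponding statement for terms involves no sorts and is the uniform substitution lemma for terms of [13,14]. We use structural induction, first for substitutions that replace no predicate symbol and then in general.

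Suppose that $p$ is replaced by $\psi=\sigma p(\bullet)$, and consider $p(\theta)$. Let $d$ be the value of $\sigma^U\theta$ at $\nu$ in $I$, which is the value of $\theta$ at $\nu$ in $J$. Apply the claim to the substitution $\{\bullet\mapsto\sigma^U\theta\}$, with $(s,\nu)$ as the fixed pair. It shows that $\sigma^U(p(\theta))$ holds at $(s,\nu)$ in $I$ iff $\psi$ holds there in $I^d$. We have $\mathrm{FV}(\psi)\cap U=\emptyset$.

- If $U$ is finite, then $s=t$, and coincidence moves the evaluation of $\psi$ to $(t,\omega)$.
- If $U=\mathcal V$, then $\psi$ has no free variables and hence no program constants. Its truth then depends on neither the sort nor the state.

In both cases the condition is equivalent to $d\in J(p)$.

Program constants are handled by the definition of $J$, and the remaining atomic formulas and assignments by the lemma for terms. Quantifiers and differential equations keep the sort and add the variables they change to the taboo. Modalities, compositions and loops evaluate their later parts at $V$-variations, where the induction hypothesis applies. Connectives, tests and choices are immediate. A refinement depends only on the runs of its two sides from $(s,\nu)$, which agree by the induction hypothesis. This proves the claim.

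*Derivations.* The inferences in $\mathcal A\cup\mathcal O$ are locally sound in $\mathcal F$ by assumption and Lemma 2, and composition preserves this. Every pair is a $\mathcal V$-variation, so $\sigma^{\mathcal V}\phi$ is valid in $I$ iff $\phi$ is valid in $J$. This handles item 2 of Definition 2. For item 3, if $\phi$ is valid in all $\mathcal F$-interpretations, then the claim with $U=\emptyset$ shows that $\sigma^\emptyset\phi$ holds at the arbitrary pair $(t,\omega)$ in $I$. ∎

**Proof (Example 1).** Plain axioms and rules are covered by Lemma 2. For the others, let $\alpha(\nu)$ be the set of pairs $([u],\omega)$ for the runs of $\alpha$ from $\nu$, where $[u]$ is the congruence class of $u$. Then $\alpha\le\beta$ means $\alpha(\nu)\subseteq\beta(\nu)$. This gives reflexivity, $(\le_t)$, $(=)$, $(\cup_l)$, $(\cup_r)$ and $([\le])$.

The two sides of each Kleene algebra equation have the same runs. Axiom $(;)$ follows from

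$$(\alpha;\beta)(\nu)=\{(gh,\omega):(g,\mu)\in\alpha(\nu),\ (h,\omega)\in\beta(\mu)\}.$$

The same equation gives $(?_{\rm det})$ and $(:=_{\rm det})$, whose first program has at most one run, with the word $\varepsilon$. The three loop axioms follow from $(;)$ by induction on the number of iterations. ∎

**Proof (Lemma 4).** We prove the claim for formulas together with the following claim for programs: $\alpha$ leads from $(m,\nu)$ to $(n,\omega)$ in $\hat I$ iff it has a run $(\mathrm{sort}(m),\nu,u,\omega)$ in $I$ with $u\in L(m,n)$.

For program constants this is the definition. For the other atomic programs, use that $\varepsilon\in L(m,n)$ iff $m=n$. For composition, $u\tilde u\in L(m,n)$ iff $u\in L(m,k)$ and $\tilde u\in L(k,n)$ for some node $k$, which then has sort $\mathrm{sort}(m)\cdot u$. Choice and repetition are unions.

By Definition 5(1), every word $u$ labels a path from $m$, and every such path ends in sort $\mathrm{sort}(m)\cdot u$. This gives the case $[\alpha]\phi$.

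By the claim for programs, $\alpha\le\beta$ holds at $(m,\nu)$ iff the implication in Definition 4(4) holds for all $\omega$ and all languages $L(m,n)$. By Definition 5(2), these are exactly the members of $\mathcal L_{\mathrm{sort}(m)}$. The first-order cases are immediate.

Since $\mathrm{sort}$ is surjective, the same formulas are valid in $I$ and $\hat I$. The last statement follows from Lemma 1. ∎

## B Proofs for Section 5

**Proof (Lemma 5).** Take a $\Sigma^2_1$ definition of $D$. Replace the witness set by its characteristic function, Skolemize, and merge all these functions into one by a definable coding of tuples that leaves the argument $0$ unused. Then $e\in D$ iff there is $f:\mathbb R\to\mathbb R$ with $\forall\bar r\,\chi(e,\bar r,f)$. Here $\chi$ is a Boolean combination of definable relations, applied to terms built from $f$ and definable functions.

Call a nonempty finite partial function $t$ *bad* if $t(0)=1$, or if for some $\bar r$ all terms of $\chi(e,\bar r,t)$ are defined and it evaluates to false. Badness is definable uniformly in $e$. Moreover, $e\in D$ iff some total function has no bad restriction.

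For $A\subseteq\mathbb R$ and $g:A\times\mathbb N\to\mathbb R$, let $\hat g(r)=\lim_n g(r,n)$ if this limit exists in $\mathbb R$, and $\hat g(r)=0$ otherwise. A *nogood* is such a $g$ with $A$ finite and $\hat g$ bad. A function $g$ on $\mathbb R\times\mathbb N$ extends no nogood iff $\hat g$ has no bad restriction.

Nogoods are countable objects, so there is a uniformly definable map $v\mapsto g_v$ from $\mathbb R$ onto the nogoods. Reals that code no nogood are sent to the constant function $1$ on $\{0\}\times\mathbb N$.

An *escape* from $g_v$ is a pair $(j,y)$ with $j\in\mathrm{dom}(g_v)$ and $y\ne g_v(j)$. Choose a uniformly definable map $c\mapsto\mathrm{esc}(v,c)$ from $\mathbb R$ onto the escapes from $g_v$. Reals that code no escape are sent to $(j,g_v(j)+1)$ for the lexicographically least $j$.

Let $R_e(v,c,w,d)$ hold iff both of the following do:

- $v=w$ implies $c=d$;
- $\mathrm{esc}(v,c)$ and $\mathrm{esc}(w,d)$ do not assign different values to the same argument.

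This is a network, and it is definable uniformly in $e$.

If $X$ is a solution, the pairs $\mathrm{esc}(v,X(v))$ form a partial function. Any extension $g$ of it to $\mathbb R\times\mathbb N$ disagrees with every nogood. So $\hat g$ has no bad restriction, and $e\in D$.

Conversely, let $f$ have no bad restriction, and let $F$ be a finite set of pairwise compatible pairs. Then $F$ is a partial function, and so is $\{\mathrm{esc}(v,c):(v,c)\in F\}$. Let $g$ agree with the latter, and put $g(r,n)=f(r)$ everywhere else. Only finitely many entries differ from $f$, so $\hat g=f$ and $g$ extends no nogood.

For each $v\notin\mathrm{dom}(F)$, choose $X(v)$ such that $\mathrm{esc}(v,X(v))$ lies on the graph of $g$. On $\mathrm{dom}(F)$, let $X=F$. All the chosen escapes lie on the graph of $g$, so $X$ is a solution containing $F$. ∎

**Proof (Lemma 6).** Let $\Theta_e$ hold in a state $m_*$ of an ordinary interpretation $I$. We construct a solution. The first two conjuncts force $I(\mathit{int})=\mathbb Z$, so $\rho_e$ defines $R_e$.

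*Calls ignore the parameters.* Let $K$ hold in $\mu$, and hence in all states that differ from $\mu$ only on $\bar x,\bar z$. Let $(\mu,\omega)\in I(a)$ and $z\in\bar z$. For each of the maps $g(r)=r+1$, $r-1$, $-2r$, the corresponding refinement in $K$ gives

$$\big(\mu_z^{g(\mu(z))},\ \omega_z^{g(\omega(z))}\big)\in I(a),$$

and this step can be repeated.

Suppose that $\mu(z)\ne\omega(z)$. Repeated multiplication by $-2$ makes the initial value of $z$ exceed its final value by more than $1$. An integer shift then makes the initial value positive and the final value nonpositive. This contradicts $z>0\to[a]z>0$. So $\omega(z)=\mu(z)$.

For any real $r$, the refinement for $z:=*$ gives $(\mu_z^{\tilde r},\omega_z^r)\in I(a)$ for some $\tilde r$. By what was just shown, $\tilde r=r$.

Call a state a *base state* if $\bar x$ and $\bar z$ are zero in it, and write $m[\zeta]$ for $m$ with $\bar z$ set to $\zeta$. For base states and $\ell\in\Lambda$, write $m\xrightarrow{\ell}n$ if setting $\bar x$ to $\ell$, running $a$ and resetting $\bar x$ can lead from $m$ to $n$. If $K$ holds in $m$, then by the above a call with value $\ell$ leads from $m[\zeta]$ to exactly the states $n[\zeta]$ with $m\xrightarrow{\ell}n$.

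The formula $K$ holds in $m_*$ and in all its successors, and every call used below starts in one of these states. So (1)–(6) can be applied to the relations $\xrightarrow{\ell}$, with arbitrary real values for the parameters.

*Rows and columns.* By (1) and (2), there are a base state $n_*$ and, for all reals $v,w$, base states $m_v,n_w$ with

$$m_*\xrightarrow{\mathsf H(0)}n_*\xrightarrow{\mathsf H(0)}m_*,\qquad m_*\xrightarrow{\mathsf E(v)}m_v\xrightarrow{\mathsf H(0)}n_*,\qquad m_*\xrightarrow{\mathsf H(w)}n_w\xrightarrow{\mathsf E(0)}n_*.$$

Fix one choice of these states. Apply (3) to the paths $n_*\to m_*\to m_v$ and $n_w\to n_*\to m_*$. This allows us to choose reals $X(v),r_v,Y(w),s_w$ with

$$n_*\xrightarrow{\mathsf C(r_v,v,X(v))}m_v,\qquad n_w\xrightarrow{\mathsf C(Y(w),0,s_w)}m_*.$$

Now fix $v$ and $w$. Condition (4), applied to $m_v\to n_*\to m_*\to n_w$, gives $c,d$ with $R_e(v,c,w,d)$ and $m_v\xrightarrow{\mathsf C(c,w,d)}n_w$. We obtain two cycles:

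$$m_v\xrightarrow{\mathsf C(c,w,d)}n_w\xrightarrow{\mathsf E(0)}n_*\xrightarrow{\mathsf C(r_v,v,X(v))}m_v,$$

$$n_w\xrightarrow{\mathsf C(Y(w),0,s_w)}m_*\xrightarrow{\mathsf E(v)}m_v\xrightarrow{\mathsf C(c,w,d)}n_w.$$

By (5), the first gives $c=X(v)$. By (6), the second gives $d=Y(w)$. Thus $R_e(v,X(v),w,Y(w))$ holds for all $v,w$. Taking $v=w$ yields $X=Y$, so $X$ is a solution. ∎

**Proof (Lemma 7).** *Attaching solutions generically.* A *request* consists of finitely many existing points, finitely many new points with prescribed kinds, and finitely many demands $(v,c)$ at triples of these points. Each demanded triple must contain a new point, and demands at the same triple must be pairwise compatible. We arrange the following property.

**(G)** For every request, the new points can be instantiated by distinct points, different from the listed existing ones, so that $X_T(v)=c$ for each demand $(v,c)$ at $T$.

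Start with one point of each kind and any solution. At each of countably many stages, add a separate copy of the new points of every request over the current points. By robustness, each demanded triple can be given a solution that meets its demands. No triple is demanded by two requests, since it contains a new point of one request and no new point of any other. Give all other new triples an arbitrary solution.

Each stage adds at most $|\mathbb R|$ points. Every request is finite, so it is served at some stage. This proves (G).

Consider the graph of Section 5.3 over these points. Its sort map is surjective, and its edges respect sorts. Every node has $\mathsf E(w)$- and $\mathsf H(w)$-successors. It has $\mathsf C(c,w,d)$-successors by (G), with $\tilde p$ and $\tilde q$ new. So Definition 5(1) holds.

*Types.* Nodes $m=(\delta,v,p,q)$ and $n=(\tilde\delta,w,\tilde p,\tilde q)$ determine a type. Put $\mathsf p\in\mathit{Eq}$ iff $p=\tilde p$, and $\mathsf q\in\mathit{Eq}$ iff $q=\tilde q$. If $\tilde\delta\ne\delta$, put $c=X_{\{p,\tilde p,q\}}(v)$ and $d=X_{\{p,\tilde p,\tilde q\}}(w)$. When $q=\tilde q$, these are values of a single solution, so they are compatible as required.

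Conversely, every type from $\mathrm{sort}(m)$ is the type of $(m,n)$ for some $n$. Take $\tilde p$ and $\tilde q$ equal to $p$ and $q$, or new, as $\mathit{Eq}$ prescribes. If the signs differ, then $\tilde p$ is new and (G) supplies the values $c,d$.

For Definition 5(2), it therefore suffices to show that $L(m,n)=L_e(\tau)$ whenever $(m,n)$ has type $\tau$.

*Languages.* Let $u=\ell_1\dots\ell_k$ take the sort of $m$ to that of $n$. By the definition of the edges, a path from $m$ to $n$ labelled $u$ amounts to an assignment of points of the right kinds to the $\approx$-classes, such that $\mathsf p_0,\mathsf q_0,\mathsf p_k,\mathsf q_k$ receive $p,q,\tilde p,\tilde q$ and all demands are met.

The key observation is that *a demand at three anchored classes is owned by $0$ or $k$.* Indeed, let a position $j$ with $0<j<k$ own a demand. Its classes include $[\mathsf p_j]$ and $[\mathsf q_j]$. One of $\ell_j,\ell_{j+1}$ is a $\mathsf C$-letter, which identifies no symbols. The other identifies at most one of $\mathsf p_j,\mathsf q_j$ with a neighbour. So one of these two symbols is alone in its class, and that class is not anchored.

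A demand at three anchored classes that is owned by $0$ lies at $\{[\mathsf p_0],[\mathsf p_1],[\mathsf q_0]\}$. The class $[\mathsf p_1]$ is anchored and has the opposite sign to $[\mathsf p_0]$, so it is $[\mathsf p_k]$. The demand therefore prescribes the value $X_{\{p,\tilde p,q\}}(v)$, and it is met iff it equals $(v,c)$. Symmetrically, such a demand owned by $k$ is met iff it equals $(w,d)$. Thus (c) says exactly that all demands at three anchored classes are met.

Suppose that $u\in L(m,n)$. Then (a) holds because equivalent symbols receive the same point. Condition (b) holds because demands at the same classes are met by one solution. Condition (c) holds by the previous paragraph.

Conversely, suppose that (a)–(c) hold. By (a) and the definition of the type of $(m,n)$, the required assignment on the anchored classes is well defined and injective. Regard the other classes as new points. By (b), the demands that involve a new point form a request, and (G) meets them. The remaining demands are met by (c). So $u\in L(m,n)$.

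The graph is therefore a realization of $\mathcal F_e$.

*The formula.* By Lemma 4, it suffices to check $\Theta_e$ in $\hat I_e$, at a node $(+,0,p,q)$ with the all-zero state. The constant $a$ changes no variable and reads only $\bar x$, so $K$ holds everywhere. A call moves along an edge with the given letter.

Condition (1) holds via any node $(-,0,\tilde p,q)$. For (2), an $\mathsf H(0)$-successor $(-,0,\tilde p,q)$ is reached via $(+,v,p,q)$, and also via $(-,w,\tilde p,q)$. Condition (3) holds because any two nodes of opposite sign are joined by a $\mathsf C$-edge. In (4), the three $\mathsf H$-steps keep the point of kind $0$, so both values on the $\mathsf C$-edge come from one solution and are compatible.

In (5), let the cycle start at $(+,v,p,q_1)$. Its two intermediate nodes are joined by an $\mathsf E$-edge, so they share their point $\tilde p$ of kind $-$. Both $c_1$ and $c_2$ then equal $X_{\{p,\tilde p,q_1\}}(v)$.

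In (6), let the cycle start at $(-,w,\tilde p,q)$. Its two intermediate nodes share their point $p_1$ of kind $+$. Both $d_1$ and $d_2$ then equal $X_{\{p_1,\tilde p,q\}}(w)$. The remaining conjuncts are immediate. ∎

## C Proofs for Section 6

**Proof (Lemma 8).** States, sorts, words, runs and types are coded by reals. By Definition 7 and Lemma 5, the relations "$\tau$ is a type from $s$" and "$u\in L_e(\tau)$" are definable uniformly in $e$. Quantification over $\mathcal L_s$ is therefore quantification over reals.

A continuous function is coded by its values at rational points. A smooth function is coded together with the countably many continuous functions that are its iterated partial derivatives. So interpretations of function symbols, solutions of differential equations and finite sequences of runs are also coded by reals.

Consequently, one set $Y\subseteq\mathbb R$ can code an $\mathcal F_e$-interpretation together with a table of the values of all terms, the truth values of all formulas and the runs of all programs. That the table obeys the semantic clauses is a single first-order statement about $(\mathcal R,Y)$ and $e$. By structural induction, each interpretation has exactly one such table.

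Now $e\in N_{\mathcal A}$ iff there is such a $Y$ for which one of the following holds:

- the table makes all premises of some inference in $\mathcal A$ valid, but not its conclusion;
- the interpretation agrees with $I_e$ on $a$ and $\mathit{int}$, and the table makes $\Theta_e$ false at $o$.

The Gödel number of $\Theta_e$ is computable from $e$. Membership of the one inference in $\mathcal A$ needs one more existentially quantified set of reals, which can be merged with $Y$. This is a $\Sigma^2_1$ definition, obtained effectively from that of $\mathcal A$. ∎

**Proof (Theorem 2).** The frame with one sort, no letters and the single language $\{\varepsilon\}$ gives the ordinary semantics. The coding in the proof of Lemma 8 then shows that invalidity is $\Sigma^2_1$.

For the translation, let $\bar y$ list the footprint of $\phi$ and one further variable $h$. Let $\bar y_1,\bar y_2$ be disjoint lists of fresh variables of the same length. For each program constant $a$, take a fresh predicate symbol $p_a$. Define

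$$a^\flat\;\equiv\;\bar y_1:=*;\ ?p_a(\bar y,\bar y_1);\ \bar y:=\bar y_1,$$

$$(\alpha\le\beta)^\flat\;\equiv\;\forall\bar y_2\,\big(\langle\alpha^\flat\rangle\,\bar y=\bar y_2\to\langle\beta^\flat\rangle\,\bar y=\bar y_2\big),$$

and let $\flat$ commute with all other constructs.

Fix a bijection $b:\mathcal S\to\mathbb R^{|\bar y|}$ that keeps the values of the footprint variables and codes the values of all other variables in the coordinate for $h$. Say that interpretations $I$ and $J$ *correspond* if they agree on the function and predicate symbols of $\phi$ and

$$J(p_a)=\{(b(\nu),b(\omega)):(\nu,\omega)\in I(a)\}$$

for each $a$ in $\phi$. Every $I$ corresponds to some $J$, and conversely.

For corresponding $I,J$ and states with $\mu(\bar y)=b(\nu)$, a simultaneous induction on the subexpressions of $\phi$ shows:

- $\psi^\flat$ holds at $\mu$ in $J$ iff $\psi$ holds at $\nu$ in $I$;
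- the values of $\bar y$ after the runs of $\alpha^\flat$ from $\mu$ are exactly the tuples $b(\omega)$ for the $\alpha$-successors $\omega$ of $\nu$.

Program constants are handled by the definition of $J(p_a)$. The refinement case uses that $b$ is injective and that no translated program changes $\bar y_2$. The other cases hold because $b$ preserves the footprint variables and commutes with updating them. Since $b$ is surjective, $\phi$ is valid iff $\phi^\flat$ is valid.

If $\phi$ has no program constants, take $I=J$. The truth of $\phi$ then depends only on its footprint, on which $\mu$ and $\nu$ agree. Hence $\phi\leftrightarrow\phi^\flat$ holds in every state $\mu$. ∎
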